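# On the Best Monotone Policy for Many EVs and Batteries under Net Energy Metering with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint scheduling of electric vehicles (EVs), lossy batteries of finite capacity, and flexible loads under net energy metering. Only the marginal distributions of renewable generation and initial stored energy are known. The objective is the worst-case expected surplus over all joint distributions with these marginals. We assume bounded supports, concave utilities, nonnegative prices, and known connection times. A policy is *monotone* if more renewable or initial energy never leaves a device with less stored energy. For any number of devices, we prove that the best guarantee among monotone policies is the value of a deterministic convex program. The program plans each quantile day with perfect foresight, subject to the condition that the stored-energy trajectories of different days do not cross. A threshold policy attains this value. For marginals with $n$ equally likely values, the policy is computed from one convex program and polynomially many single-interval dispatches, and it procrastinates its EV purchases. Monotonicity costs nothing for one device. For one battery and one EV with a time-varying charging limit, it can be costly, and computing the unrestricted value is #P-hard.

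**Index Terms:** EV charging, energy storage, net energy metering, distributionally robust control, submodularity.

## I. Introduction

This paper concerns the operation of EV chargers, batteries, and flexible loads next to rooftop solar. Under net energy metering (NEM), exports earn less than imports cost, so it pays to wait for local generation. Jeon, Tong, and Zhao [1] made this precise for one household, where the optimal EV schedule is a *procrastination threshold policy*. Their explicit solutions assume that generation is independent across intervals, and that the battery is absent or never reaches its state-of-charge (SoC) limits.

Both assumptions are hard to remove. Cloud cover persists over hours, but a quantile forecast describes each interval separately and gives no joint law to replace independence. Each additional EV or capacity-limited battery also adds a dimension to the dynamic program.

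We show that the two difficulties can be removed together within the class of monotone policies. This class contains every threshold policy, for any number of devices. If nature may choose any dependence consistent with the marginals, the best policy in the class is found without a recursion over the joint state space.

### A. Related works

The analysis of [1] was extended to Markovian supply with one deferrable demand in [2]. For a community with many EVs, [3] gives the optimal decisions when the community imports or exports. The allocation in the net-zero zone there still requires the joint Bellman equation. Separable concave value functions are a standard way to approximate such equations [4]. Here we determine the best separable functions exactly, for a worst-case criterion.

Optimization over joint laws with given marginals is well developed for static and two-stage problems [5]–[7]. For a submodular payoff, the worst law is the comonotone one, under which all variables sit at a common quantile [5]. This does not settle a multistage problem, because a comonotone day can reveal its whole future in the first interval.

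The closest earlier work we know is by Müller and Rüschendorf [8]. They find the smallest optimal stopping value over all laws with given marginals, using convex order and martingale couplings. The one-device case of our Theorem 3 follows the same idea. Other multistage models treat a single inventory with martingale demand [9], or an unknown copula among the components of each period's noise [10]. Conditions for the optimality of affine policies appear in [11], through supermodularity, and in [12]. We know of no earlier exact reduction, under given marginals, for an arbitrary number of coupled storage states.

Our proofs use lattice programming [13], the greedy separable minorant of a submodular function [14], and an averaging step in the spirit of ironing [15]. The hardness proof uses binomial replication [16].

### B. Summary of results and contributions

First, we prove a *non-crossing principle* (Theorem 1). For monotone policies, causality and unknown dependence can together be replaced by one family of linear constraints: a sunnier plan never holds less energy in any device. The result covers any number of EVs and batteries, binding SoC and power limits, conversion losses, random charging demands, and several sites joined by lossless capacitated lines.

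Second, we construct an optimal monotone policy with one concave function per device and interval (Theorem 2). The construction is exact for $n$ equally likely values and has error $O(1/n)$ otherwise. The resulting policy obeys the purchase-threshold recursion of [1] for every EV (Proposition 1). Guarantees for tail risk and for sampled data follow (Corollary 1).

Third, we examine the restriction to monotone policies. Its cost has a computable upper bound and is zero for one device (Theorem 3). With two devices and a time-varying charging limit, the cost can be positive and the unrestricted problem is #P-hard (Theorem 4).

Inequalities between vectors are componentwise. We write $[a]^+=\max\{a,0\}$, $\wedge$ and $\vee$ for the componentwise minimum and maximum, and $\operatorname{med}$ for the median of three numbers. A function $F$ is submodular if $F(z\wedge z')+F(z\vee z')\le F(z)+F(z')$. The superdifferential $\partial W$ of a concave function is taken relative to its domain. All proofs are in Appendix A.

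## II. Problem Formulation

There are intervals $t=0,\dots,T-1$, sites $k=1,\dots,K$, and storage devices $i=1,\dots,N$. Device $i$ is located at site $k(i)$. The household of [1] has $K=1$ and $N=2$.

### A. EV charging, storage, and consumption model

*a) Devices $(x_t,u_t)$:* The stored energy of device $i$ satisfies

$$
x_{i,t+1}=x_{it}+u_{it}\in[0,B_i],\qquad u_{it}\in\mathcal U_{it}:=[-\underline u_{it},\bar u_{it}], \tag{1}
$$

with known limits $\underline u_{it},\bar u_{it}\ge0$. The device draws $c_i(u)=u/\eta_i^c$ if $u\ge0$ and $c_i(u)=\eta_i^du$ if $u\le0$, where $\eta_i^c,\eta_i^d\in(0,1]$. Thus $c_i$ is convex and increasing. Let $c(u)\in\mathbb R^K$ collect the total draw at each site. Energy held at time $T$ is worth $\beta_i\ge0$ per unit.

For a battery, $\beta_i$ is the salvage value. An *EV* is a device with $\underline u_{it}=0$ and $\eta_i^c=1$, and with $\bar u_{it}=0$ while it is unplugged. Its remaining demand is $y_{it}=B_i-x_{it}$, and $\beta_i$ is the penalty per unit of unmet demand.

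*b) Flexible loads and lines:* Site $k$ chooses a consumption vector $d$ in a compact box and receives a continuous concave utility $U_{kt}(d)$. A line between sites $k$ and $k'$ carries any flow of magnitude at most $C_{kk'}$ without loss.

*c) Uncertainty $(\omega)$:* The renewable generation $r_{kt}$, net of inflexible load, is observed at the start of interval $t$. The uncertain vector is $\omega=(x_0,r_0,\dots,r_{T-1})$, so charging demands may also be random. It lies in the box

$$
\Omega=\prod_i[0,B_i]\times\prod_{k,t}[\underline r_{kt},\bar r_{kt}].
$$

Each coordinate of $\omega$ has a known marginal law. Let $\mathcal F$ be the set of all joint laws with these marginals.

### B. NEM tariff model

The net consumption $z_{kt}$ of a site is its flexible load, device draw, and net line outflow, minus $r_{kt}$. Its payment is

$$
P_{kt}(z)=\pi^+_{kt}[z]^+-\pi^-_{kt}[-z]^+,\qquad 0\le\pi^-_{kt}\le\pi^+_{kt}.
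$$

The rates are known and may vary arbitrarily with time.

Loads and flows do not affect the state, so we optimize them within each interval. Let $g_t(u,r)$ be the resulting utility minus payment. Since $P_{kt}(z)=\max\{\lambda z:\lambda\in[\pi^-_{kt},\pi^+_{kt}]\}$, the minimax theorem gives

$$
g_t(u,r)=\min_{\lambda\in\Lambda_t}\{\lambda^\top(r-c(u))+S_t(\lambda)\}, \tag{2}
$$

where $\Lambda_t=\prod_k[\pi_{kt}^-,\pi_{kt}^+]$ and

$$
S_t(\lambda)=\sum_k\max_d\{U_{kt}(d)-\lambda_k\mathbf 1^\top d\}+\sum_{\{k,k'\}}C_{kk'}|\lambda_k-\lambda_{k'}|. \tag{3}
$$

In particular, $g_t$ is jointly concave.

### C. Co-optimization under unknown dependence

The surplus of a trajectory is

$$
J(x;r)=\sum_{t=0}^{T-1}g_t(x_{t+1}-x_t,r_t)+\beta^\top x_T .
$$

A policy $\mu$ chooses a feasible $u_t$ as a measurable function of $(x_0,r_0,\dots,r_t)$. Write $x^\mu_t(\omega)$ and $J^\mu(\omega)$ for its states and surplus. Its *guarantee* is

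$$
\mathcal G(\mu)=\inf_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[J^\mu(\omega)].
$$

The policy is *monotone* if $\omega\le\omega'$ implies $x_t^\mu(\omega)\le x_t^\mu(\omega')$ for all $t$. Monotone policies may use the entire history. In a community, the condition says that no member's device loses energy because the group has more.

Let $V^{\rm mon}$ and $V^{\rm all}$ be the suprema of $\mathcal G$ over monotone policies and over all policies. Let $M$ be the largest of the numbers $\beta_i$ and $\pi^+_{kt}$, and let $\Delta$ be the sum of the side lengths of $\Omega$.

## III. Optimal Monotone Policy

### A. Threshold policies

A *threshold policy* is specified by continuous concave functions $W_{it}$ on $[0,B_i]$. In state $x$ with generation $r$, it solves the single-interval dispatch

$$
F_t(x,r)=\max_{u\text{ satisfying (1)}}\Big\{g_t(u,r)+\sum_iW_{i,t+1}(x_i+u_i)\Big\}. \tag{4}
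$$

Ties are broken in favor of the next state with the least Euclidean norm. The decision does not depend on the states of unplugged devices, so an EV's demand is needed only when it arrives.

To see the thresholds, let $\theta_{it}(p)$ be the smallest maximizer of $W_{it}(x)-px$. It is nonincreasing in $p$. If $W_{i,t+1}$ is strictly concave and the local energy price is $\lambda$, device $i$ moves to

$$
\operatorname{med}\Big\{x_i-\underline u_{it},\ \operatorname{med}\big\{\theta_{i,t+1}(\lambda/\eta_i^c),\,x_i,\,\theta_{i,t+1}(\eta_i^d\lambda)\big\},\ x_i+\bar u_{it}\Big\}. \tag{5}
$$

The price is the retail rate at an importing site and the sell rate at an exporting site. It lies between them in the net-zero zone.

Up to tie-breaking, the optimal policies of [1] without a battery, or with nonbinding SoC limits, have this form. Lemma 1 shows that every threshold policy is monotone.

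### B. The non-crossing principle

For $q\in(0,1)$, the *quantile day* $\omega(q)=(x_0(q),r(q))$ places every coordinate at its own $q$-quantile. Define

$$
\begin{aligned}
V^{\rm nc}=\sup\ &\int_0^1J(x(q);r(q))\,dq\\
\text{s.t. }&x(q)\text{ starts at }x_0(q)\text{ and satisfies (1)},\\
&x_{it}(q)\text{ is nondecreasing in }q\text{ for all }i,t.
\end{aligned} \tag{6}
$$

This is a deterministic convex program with no causality constraint.

**Theorem 1 (Non-crossing principle).** *For any number of sites and devices,*

$$
V^{\rm mon}=V^{\rm nc},
$$

*and a threshold policy $\mu^*$ attains this value. Moreover, there is a sum $\Phi(\omega)=\sum_\nu\phi_\nu(\omega_\nu)$ of nondecreasing $M$-Lipschitz functions of single coordinates such that*

$$
J^{\mu^*}(\omega)\ge\Phi(\omega)\ \text{ for all }\omega\in\Omega,\qquad \mathbb E_{\mathbb P}\Phi=V^{\rm nc}\ \text{ for all }\mathbb P\in\mathcal F. \tag{7}
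$$

The bound $V^{\rm mon}\le V^{\rm nc}$ is the easy direction, because a monotone policy produces non-crossing trajectories on the quantile days. It uses monotonicity only on those days. Any policy with a better guarantee than $\mu^*$ must therefore have crossing trajectories on two quantile days.

The other direction is the substance of the theorem. Program (6) considers only days on which the quantile never changes. Yet a causal policy earns at least its value in expectation when the weather moves between quantiles in any way the marginals allow.

### C. Computation and procrastination

Divide $(0,1)$ into $n$ equal bins, and let $\omega^j=(x_0^j,r^j)$ be the average of $\omega(q)$ over bin $j$. The finite version of (6) is

$$
V_n=\max\Big\{\frac1n\sum_{j=1}^nJ(x^j;r^j):\ x^j\text{ starts at }x_0^j\text{ and satisfies (1)},\ \ x_t^1\le\dots\le x_t^n\ \ \forall t\Big\}. \tag{8}
$$

It consists of $n$ copies of the perfect-foresight problem and $(n-1)NT$ additional inequalities. It is a linear program if the utilities are piecewise linear.

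Algorithm 1, in Appendix B, turns a solution of (8) into a policy. Working backward in time, it joins the points $(x_t^j,r_t^j)$ by a staircase that raises one coordinate at a time. It credits each increase of $F_t$ to the coordinate that moved. These credits define the functions $W_{it}$.

**Theorem 2 (Computation).** *Algorithm 1 solves (8) once and solves $O(T(n+T)(N+K))$ instances of (4). It returns a threshold policy $\mu_n$ with piecewise linear $W_{it}$ such that*

$$
V_n-\frac{M\Delta}{n}\le\mathcal G(\mu_n)\le V^{\rm mon}\le V^{\rm nc}\le V_n .
$$

*If every marginal is uniform on $n$ values, with repetitions allowed, then $\mathcal G(\mu_n)=V^{\rm mon}=V_n$.*

The purchase rule of [1] survives in the presence of other EVs, binding batteries, and unknown dependence.

**Proposition 1 (Procrastination).** *Consider an EV of capacity $B$ that is connected with limit $\bar v$ in consecutive intervals ending with $T'-1$. Suppose its penalty exceeds all retail rates $\pi_t^+$ at its site. Under $\mu_n$, whenever that site imports during the session, the EV receives*

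$$
\min\{\bar v,[y_t-\tau_t]^+\}.
$$

*The numbers $\tau_t$ do not depend on any state or observation. They satisfy:*

1. *$\tau_t=\min\{\tau_{t+1}+\bar v,\,B\}$ if $t+1<T'$ and $\pi_t^+=\pi_{t+1}^+$;*
2. *$\tau_t=\min\{(T'-t-1)\bar v,\,B\}$ if no later retail rate in the session exceeds $\pi_t^+$.*

The pathwise bound (7) also covers risk aversion and estimated marginals.

**Corollary 1 (Tail risk and sampled data).**

1. *Replace the expectation in $\mathcal G$ by the mean of the worst fraction $\kappa\in(0,1]$ of outcomes. The best monotone guarantee is then the value of (6) with $\omega(\kappa q)$ in place of $\omega(q)$, and a threshold policy attains it.*
2. *Draw $n$ independent days from any law in $\mathcal F$, sort each coordinate separately, and run Algorithm 1 on the sorted days. The resulting policy $\hat\mu$ satisfies $\mathbb E[\mathcal G(\hat\mu)]\ge V^{\rm mon}-M\Delta/\sqrt n$, where $\mathcal G$ uses the true marginals.*

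## IV. Unrestricted Prosumer Decisions

Let $m_{it}\in\mathbb R^n$ be the shadow prices of stored energy in (8), chosen as in Lemma 2. For $a\in\mathbb R^n$, put

$$
\sigma(a)=\max_{0\le h\le n}\sum_{j>h}a^j=\max\{a^\top\xi:0\le\xi^1\le\dots\le\xi^n\le1\}. \tag{9}
$$

Define

$$
\gamma_t=\min_\Pi\sum_iB_i\Big(\sum_j\big[(\Pi m_{it})^j-m^j_{i,t-1}\big]^+-\sigma(m_{it}-m_{i,t-1})\Big),
$$

where $\Pi$ ranges over the $n\times n$ doubly stochastic matrices. Each $\gamma_t$ is the value of a linear program.

**Theorem 3 (Cost of monotonicity).** *For every $n$,*

$$
V^{\rm nc}\le V^{\rm all}\le V_n+\frac1n\sum_{t=1}^T\gamma_t .
$$

*If $N=1$, then $V^{\rm all}=V^{\rm nc}$.*

A battery that starts from a known SoC and cannot reach its limits acts as a flexible load with concave utility $\beta_ic_i^{-1}(\cdot)$. The case $N=1$ therefore includes an EV together with such a battery.

With two devices, a non-monotone policy can use one device to hedge the risk carried by the other. This can raise the guarantee, and it makes the problem hard.

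**Theorem 4 (Two devices).** *Computing $V^{\rm all}$ exactly is #P-hard under Turing reductions. This holds for one site with no flexible load, one lossless battery, one EV with a time-varying charging limit, and marginals uniform on at most two values. For every even $L$, some such instance with $T=2L$, power limits at most $1$, and prices at most $3$ has*

$$
V^{\rm all}-V^{\rm mon}\ge(L-\sqrt L)/2 .
$$

On the same instances, $V^{\rm mon}$ is the value of a linear program of size $O(T)$.

## V. A Worked Example

The following exact calculation shows what the non-crossing constraint does. One EV needs one unit of energy within three intervals and has $\bar v=1$. The retail rates are $(2,5,5)$, the sell rates are zero, and the penalty exceeds $5$. The values $r_0\in\{-1,0\}$ and $r_1,r_2\in\{0,1\}$ are equally likely. We count only the cost of charging.

Energy bought in interval $0$ costs $2$ per unit. Under procrastination, the remainder costs $5$ per unit if $r_1=r_2=0$ and nothing otherwise.

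| Design | Purchase in interval 0 | Predicted cost | Worst-case cost |
|---|---|---|---|
| Independent generation | $0$ | $5/4$ | $5/2$ |
| Quantile days, crossing allowed | $1$ if $r_0=-1$, else $0$ | $1$ | $7/2$ |
| Non-crossing program | $1$ | $2$ | $2$ |

The first design fails when $r_1=r_2$. The second reads $r_0$ as a forecast and fails when that signal is reversed. Its two plans cross, since the cloudy day holds more energy after interval $0$.

Program (8) minimizes $\frac12[2v^1+5(1-v^1)]+\frac12[2v^2]$ over first-interval purchases $0\le v^1\le v^2\le1$. The solution is $v^1=v^2=1$, and its predicted cost is a valid guarantee.

## VI. Conclusion

When only marginals are known, the best monotone policy for any number of EVs and batteries comes from perfect-foresight plans that do not cross. It is a threshold policy, and the computed version procrastinates EV purchases. The restriction to monotone policies is harmless for one device but not in general. We leave open the approximation of the unrestricted value for many devices, and the treatment of uncertain connection times.

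## Appendix A. Proofs

### A. The single-interval dispatch

We use the following facts from [13, Ch. 2]. Let $H(z,s)$ be submodular on a product of compact boxes and continuous in $s$. Then $\min_sH(z,s)$ is submodular in $z$, and the largest minimizer exists and is nondecreasing in $z$.

**Lemma 1.** *Let the functions $W_{i,t+1}$ be continuous and concave.*

*(a) $F_t$ is concave and submodular in $(x,r)$.*

*(b) The next state selected in (4) is nondecreasing in $(x,r)$. Hence threshold policies are monotone.*

*(c) If each $W_{i,t+1}$ is nondecreasing and $M$-Lipschitz, then so is $F_t$ in each coordinate.*

*Proof.* We drop the time index. Let

$$
Q_i(x,\lambda)=\max\{W_i(x+u)-\lambda c_i(u):u\in\mathcal U_i,\ x+u\in[0,B_i]\}.
$$

By (2) and the minimax theorem,

$$
F(x,r)=\min_{\lambda\in\Lambda}\Big\{\lambda^\top r+S(\lambda)+\sum_iQ_i(x_i,\lambda_{k(i)})\Big\}. \tag{10}
$$

At every minimizing $\lambda$, an optimal dispatch solves each problem $Q_i$.

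(a) $F$ is concave because (4) maximizes a jointly concave function over a convex set. We claim that for $x\le\tilde x$ and $\lambda\le\tilde\lambda$,

$$
Q_i(x,\lambda)+Q_i(\tilde x,\tilde\lambda)\ge Q_i(x,\tilde\lambda)+Q_i(\tilde x,\lambda).
$$

Let $u$ be optimal at $(x,\tilde\lambda)$ and $\tilde u$ at $(\tilde x,\lambda)$.

- If $u\ge\tilde u$, use $u$ at $(x,\lambda)$ and $\tilde u$ at $(\tilde x,\tilde\lambda)$. The total changes by $(\tilde\lambda-\lambda)(c_i(u)-c_i(\tilde u))\ge0$.
- If $u<\tilde u$, use $\tilde u$ at $(x,\lambda)$ and $u$ at $(\tilde x,\tilde\lambda)$. The costs are unchanged. The new states lie between $x+u$ and $\tilde x+\tilde u$ and have the same sum as these two. They are therefore feasible, and concavity of $W_i$ gives the claim.

By the claim and (3), every term in braces in (10) is submodular in $(x,r,-\lambda)$. So $F$ is submodular, and the least minimizing $\lambda$ is nonincreasing in $(x,r)$.

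(b) Replace $W_i(x)$ by $W_i(x)-\epsilon x^2$ with $\epsilon>0$. Each problem $Q_i$ then has a unique solution, with next state (5). This is nondecreasing in $x_i$ and nonincreasing in $\lambda$. Evaluating it at the least minimizing price shows that the next state is nondecreasing in $(x,r)$. As $\epsilon\downarrow0$, the regularized maximizer converges to the least-norm maximizer of (4). Monotonicity and measurability pass to the limit. Induction on $t$ shows that the policy is monotone.

(c) Let $x\le\tilde x$. If $u$ is feasible at $x$, then $\min\{u,B_i-\tilde x\}$ is feasible at $\tilde x$, costs no more, and ends no lower. So $Q_i$ is nondecreasing in $x$.

If $\tilde u$ is feasible at $\tilde x$, then $u=\max\{\tilde u,-x\}$ is feasible at $x$. It loses at most

$$
M(\tilde x+\tilde u-x-u)+\lambda\eta_i^d(u-\tilde u)\le M(\tilde x-x).
$$

So $Q_i$ is $M$-Lipschitz in $x$. The statement follows from (10) and $\Lambda\subseteq[0,M]^K$. ∎

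### B. Ordered shadow prices

Fix an optimal solution $(x^j,u^j)$ of (8). For $\lambda\ge0$, define

$$
G_{it}(m,\lambda)=\max_{u\in\mathcal U_{it}}\{mu-\lambda c_i(u)\}=\bar u_{it}[m-\lambda/\eta_i^c]^++\underline u_{it}[\eta_i^d\lambda-m]^+ .
$$

For $\lambda_t^j\in\Lambda_t$ and real $m^j_{it}$, with $m^j_{iT}=\beta_i$ fixed, define

$$
\begin{aligned}
D(\lambda,m)={}&\sum_j\sum_{t=0}^{T-1}\Big[(\lambda_t^j)^\top r_t^j+S_t(\lambda_t^j)+\sum_iG_{it}(m_{it}^j,\lambda^j_{k(i)t})\Big]\\
&+\sum_{i,j}m_{i0}^jx_{i0}^j+\sum_i\sum_{t=1}^TB_i\,\sigma(m_{it}-m_{i,t-1}).
\end{aligned}
$$

**Lemma 2.** *The minimum of $D$ is $nV_n$. It is attained at prices that satisfy $m_{it}^1\ge\dots\ge m_{it}^n$ for all $i,t$, together with:*

*(i) $u_t^j$ maximizes $g_t(u,r_t^j)+\sum_im_{it}^ju_i$ over $u\in\prod_i\mathcal U_{it}$;*

*(ii) for $t\ge1$, the vector $(x_{it}^j)_j$ maximizes $(m_{it}-m_{i,t-1})^\top\xi$ over $0\le\xi^1\le\dots\le\xi^n\le B_i$.*

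*Proof.* **Duality.** Every trajectory satisfies

$$
\beta_ix_{iT}=m_{i0}x_{i0}+\sum_{t=0}^{T-1}m_{it}u_{it}+\sum_{t=1}^T(m_{it}-m_{i,t-1})x_{it} \tag{11}
$$

for any scalars $m_{i0},\dots,m_{iT}$ with $m_{iT}=\beta_i$. Apply this on each day $j$. Then $D-nV_n$ is a sum of three kinds of nonnegative slack: in (2), in the definition of $G_{it}$, and in (9). Hence $D\ge nV_n$, and equality implies (i) and (ii).

Now substitute (2) into (8). The minimax theorem gives prices $\lambda$ for which the maximum over non-crossing trajectories equals $nV_n$. At these prices the maximization is a feasible, bounded linear program, since each $c_i$ is convex and piecewise linear. Its multipliers $m$ for the equations $x_{i,t+1}^j=x_{it}^j+u_{it}^j$ give $D(\lambda,m)=nV_n$.

**Ordering.** Choose a minimizer of $D$ with least Euclidean norm, and fix $h\in\{1,\dots,n-1\}$. Consider all the sequences $(\lambda_{kt}^j)_j$ and $(m_{it}^j)_j$. In every such sequence $a$ with $a^h<a^{h+1}$, replace these two entries by their mean. This preserves feasibility and the sum $a^h+a^{h+1}$. It replaces the gap $a^h-a^{h+1}$ by its positive part. We check that no part of $D$ increases.

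- Each summand of $S_t$ or $G_{it}$ is a convex function of $a^j-\varrho b^j$, for two sequences $a,b$ and some $\varrho\ge0$. The function does not depend on $j$. The sum of its arguments at $h$ and $h+1$ is unchanged. Their distance does not grow, since $|[s]^+-\varrho[s']^+|\le|s-\varrho s'|$. By convexity, the sum of the two terms does not increase.

- The linear terms do not increase, because $\omega^h\le\omega^{h+1}$.

- Let $s_l(a)=\sum_{j>l}a^j$. For every sequence, altered or not, the operation replaces $s_h$ by $\min\{s_h,(s_{h-1}+s_{h+1})/2\}$ and fixes the other tail sums. So if $s_l(a)\le s_l(b)+\delta$ for all $l$ before the operation, the same holds afterward. Thus $\sigma(a-b)$ does not increase.

The result is again a minimizer. If any sequence had been altered, its norm would have fallen, which is impossible. Hence every sequence is nonincreasing. ∎

### C. The staircase minorant

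The next lemma is the greedy construction for submodular functions [14], with concavity added.

Let $F$ be defined on a box with least and greatest points $z^0$ and $z^{n+1}$, and let $z^0\le z^1\le\dots\le z^{n+1}$. Join consecutive points by raising one coordinate at a time. Let $\psi_\nu(s)$ be the total increase of $F$ on the parts of this path where coordinate $\nu$ rises from $z^0_\nu$ to $s$.

**Lemma 3.** *Suppose $F$ is concave and submodular, and is nondecreasing and $M$-Lipschitz in each coordinate. Then each $\psi_\nu$ is concave, nondecreasing, and $M$-Lipschitz, and*

$$
F(z)\ge F(z^0)+\sum_\nu\psi_\nu(z_\nu)
$$

*on the box, with equality at every $z^j$. These conclusions remain true if each $\psi_\nu$ is replaced by its linear interpolant on a finite set of knots containing all $z_\nu^j$.*

*Proof.* Let $\zeta^0,\zeta^1,\dots$ be the corners of the path. Then

$$
F(z)-F(z^0)=\sum_l\big[F(z\wedge\zeta^{l+1})-F(z\wedge\zeta^l)\big].
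$$

Suppose step $l$ raises coordinate $\nu$. The $l$th term is an increment in that coordinate, taken with the other coordinates no larger than those of $\zeta^l$. By submodularity, it is at least $\psi_\nu(z_\nu\wedge\zeta_\nu^{l+1})-\psi_\nu(z_\nu\wedge\zeta_\nu^l)$. Summing gives the inequality. Equality on the path holds by construction.

The right derivative of $\psi_\nu$ is a right partial derivative of $F$ at a point of the path. It lies in $[0,M]$. It is nonincreasing along the path, by concavity in coordinate $\nu$ and submodularity in the others. So $\psi_\nu$ has the stated properties. Its interpolant has them too, lies below $\psi_\nu$, and agrees with it at the knots. ∎

### D. Proof of Theorem 2

**Step 1: a pathwise bound.** Algorithm 1 starts from $W_{iT}(x)=\beta_ix$. At time $t$, it applies Lemma 3 to $F_t$ and the points $z^j=(x_t^j,r_t^j)$. These points are ordered because the plans do not cross. Lemma 1 supplies the other hypotheses by backward induction.

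Absorb the constant $F_t(z^0)$ into one of the functions of $r$. We obtain

$$
F_t(x,r)\ge\sum_iW_{it}(x_i)+\sum_k\phi_{kt}(r_k), \tag{12}
$$

with equality at each $(x_t^j,r_t^j)$. The policy attains $F_t$ in every interval. Summing (12) along its trajectory gives

$$
J^{\mu_n}(\omega)\ge\Phi_n(\omega):=\sum_iW_{i0}(x_{i0})+\sum_{k,t}\phi_{kt}(r_{kt}),\qquad\omega\in\Omega. \tag{13}
$$

**Step 2: the bound is tight on the plans.** Take the prices of Lemma 2. We prove by backward induction that

$$
m_{it}^j\in\partial W_{it}(x_{it}^j)\quad\text{for all }i,j. \tag{14}
$$

This holds at $T$. Suppose it holds at $t+1$. We first show that

$$
m_{it}^j\in\partial W_{i,t+1}(x^j_{i,t+1}). \tag{15}
$$

Fix $i,j$ and put $\bar x=x^j_{i,t+1}$. Let $a\le j\le b$ be the first and last days on which device $i$ holds $\bar x$ at time $t+1$.

If $\bar x>0$, entry $a$ can be lowered slightly without crossing. By Lemma 2(ii) and the ordering of the prices,

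$$
m^a_{i,t+1}\ge m^a_{it}\ge m^j_{it}.
$$

Since $m^a_{i,t+1}$ is a supergradient at $\bar x$, the supergradient inequality holds with slope $m_{it}^j$ at all points to the left of $\bar x$.

If $\bar x<B_i$, entry $b$ can be raised slightly. Then $m^b_{i,t+1}\le m^b_{it}\le m^j_{it}$, which gives the inequality to the right of $\bar x$. This proves (15).

Now take any state $x$ and any feasible $u$. By (15) and then Lemma 2(i),

$$
\begin{aligned}
&g_t(u,r_t^j)+\sum_iW_{i,t+1}(x_i+u_i)\\
&\quad\le g_t(u,r_t^j)+\sum_i\big[W_{i,t+1}(x^j_{i,t+1})+m_{it}^j(x_i+u_i-x^j_{i,t+1})\big]\\
&\quad\le g_t(u_t^j,r_t^j)+\sum_i\big[W_{i,t+1}(x^j_{i,t+1})+m_{it}^j(x_i-x^j_{it})\big].
\end{aligned}
$$

Equality holds at $(x,u)=(x_t^j,u_t^j)$. Hence

$$
F_t(x_t^j,r_t^j)=g_t(u_t^j,r_t^j)+\sum_iW_{i,t+1}(x^j_{i,t+1}) \tag{16}
$$

and

$$
F_t(x,r_t^j)\le F_t(x_t^j,r_t^j)+\sum_im_{it}^j(x_i-x_{it}^j).
$$

Vary only $x_i$ in the last inequality and use (12), which is tight at $(x_t^j,r_t^j)$. This gives (14) at time $t$ and completes the induction.

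Summing (16) over $t$ and using equality in (12), we get

$$
\Phi_n(\omega^j)=J(x^j;r^j),\qquad\text{so}\qquad\frac1n\sum_j\Phi_n(\omega^j)=V_n. \tag{17}
$$

**Step 3: comparison of values.** Since $\Phi_n$ is a sum of functions of single coordinates, its expectation is the same under every law in $\mathcal F$. For $n$-point uniform marginals, (13) and (17) give $\mathcal G(\mu_n)\ge V_n$.

In general, replacing a quantile function by its bin averages changes it in $L^1$ by at most its range divided by $n$. Each summand of $\Phi_n$ is $M$-Lipschitz, so

$$
\mathcal G(\mu_n)\ge\mathbb E\Phi_n\ge V_n-M\Delta/n. \tag{18}
$$

Lemma 1(b) gives $\mathcal G(\mu_n)\le V^{\rm mon}$. The law of $\omega(q)$ for uniform $q$ belongs to $\mathcal F$, and the trajectories of a monotone policy on these days are feasible in (6). Hence $V^{\rm mon}\le V^{\rm nc}$.

Finally, the bin averages of a feasible family in (6) are feasible in (8). Concavity of $J$ gives $V^{\rm nc}\le V_n$.

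In each interval, the algorithm evaluates $F_t$ at no more than $(n+1)(N+K)+1$ corners and $NT$ further knots. This gives the stated count. ∎

### E. Proof of Theorem 1

Letting $n\to\infty$ in Theorem 2 gives $V^{\rm mon}=V^{\rm nc}$.

The functions $W_{it}$ constructed for different $n$ are $M$-Lipschitz and vanish at $0$. Hence the $F_t$ and the $\phi_{kt}$ are uniformly bounded, and the $\phi_{kt}$ are also $M$-Lipschitz. By the Arzelà–Ascoli theorem, all $W_{it}$ and $\phi_{kt}$ converge uniformly along a subsequence.

The limits are concave, nondecreasing, and $M$-Lipschitz. They satisfy (12), because $F_t$ depends continuously on the $W_{i,t+1}$ in the uniform norm. Let $\mu^*$ be the threshold policy they define. As in (13), $J^{\mu^*}\ge\Phi:=\lim\Phi_n$. By (18) and Lemma 1(b),

$$
V^{\rm nc}\le\mathbb E\Phi\le\mathcal G(\mu^*)\le V^{\rm nc}.\qquad∎
$$

### F. Proof of Proposition 1

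Omit the device index and set $\tau_t=B-\theta_{t+1}(\pi_t^+)$.

Suppose the site imports. With all other decisions fixed, a small change in the EV's charge is billed at $\pi_t^+$. The selected next state therefore maximizes the concave function $W_{t+1}(x')-\pi_t^+x'$ on its feasible interval. It is the smallest such maximizer, by the tie-breaking rule. This gives the stated charge.

We claim that

$$
\theta_t(p)=[\theta_{t+1}(p)-\bar u_t]^+ \tag{19}
$$

for each retail rate $p$ of the site, provided $p\ge\pi_t^+$ or $\bar u_t=0$. Write $\theta=\theta_{t+1}(p)$, $\theta'=[\theta-\bar u_t]^+$, and $A(x)=W_{t+1}(x)-px$. For any admissible price $\lambda$,

$$
Q(x,\lambda)-px=\max_{0\le u\le\min\{\bar u_t,\,B-x\}}\{A(x+u)+(p-\lambda)u\}.
$$

This function of $x$ is concave, and its smallest maximizer is $\theta'$. That is immediate if $\bar u_t=0$. Otherwise $p\ge\lambda$, and there are two cases.

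- If $\theta\ge\bar u_t$, the function equals $A(x+\bar u_t)+(p-\lambda)\bar u_t$ on $[0,\theta']$. It increases strictly there and reaches its upper bound at $\theta'$.
- If $\theta<\bar u_t$, any action $u$ at any state is matched or beaten by the action $\max\{u,\theta\}$ at state $0$.

By (10), $F_t-px$ is strictly increasing in the EV's state on $[0,\theta']$ and nonincreasing afterward, whatever the other coordinates are. The staircase function is built from increments of $F_t$, so it has the same property after $px$ is subtracted. Algorithm 1 includes $\theta'$ as a knot, so interpolation keeps it as the smallest maximizer. This proves (19).

Applying (19) at time $t+1$ gives the first identity. Iterating it from $\theta_T(p)=B$ gives the second. ∎

### G. Proof of Corollary 1

1) The mean of the worst fraction $\kappa$ of a random variable $X$ is

$$
\rho(X)=\inf\{\mathbb E[ZX]:0\le Z\le1/\kappa,\ \mathbb EZ=1\}.
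$$

It is monotone and superadditive. Apply Theorem 1, on the same box $\Omega$, to the marginals with quantiles $\omega(\kappa q)$, and call the value $V_\kappa$. Each $\phi_\nu$ is nondecreasing, so under every law in $\mathcal F$,

$$
\rho(J^{\mu^*})\ge\sum_\nu\rho(\phi_\nu(\omega_\nu))=\sum_\nu\int_0^1\phi_\nu(\omega_\nu(\kappa q))\,dq=V_\kappa .
$$

Conversely, under the law of $\omega(q)$, a monotone policy has $\rho(J^\mu)\le\mathbb E[J^\mu\mid q\le\kappa]\le V_\kappa$.

2) Let $\epsilon$ be $M$ times the sum, over coordinates, of the $L^1$ distances between the true and empirical distribution functions. The expectation of any $\Phi$ of the form in Theorem 1 differs by at most $\epsilon$ between the two sets of marginals.

By (7), $\mu^*$ guarantees at least $V^{\rm mon}-\epsilon$ for the empirical marginals. The empirical optimum is therefore at least this large. By (13) and (17), $\mathcal G(\hat\mu)\ge V^{\rm mon}-2\epsilon$. At each point, an empirical distribution function is unbiased with variance at most $1/(4n)$. Hence $\mathbb E\epsilon\le M\Delta/(2\sqrt n)$. ∎

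### H. Proof of Theorem 3

The lower bound follows from Theorem 1.

For the upper bound, let $\Pi_t$ attain $\gamma_t$. Let $j_0,\dots,j_T$ be a Markov chain with uniform initial law and transition matrices $\Pi_t$. Each $j_t$ is uniform. Given the chain, draw independent $q_t$ uniformly from bin $j_t$. Set $x_0=x_0(q_0)$ and $r_t=r_t(q_t)$. This law belongs to $\mathcal F$.

Take any policy. Bound its stage rewards by (2) at the prices $\lambda_t^{j_t}$, and apply (11) with $m_{it}^{j_t}$. For $t\ge1$, the state $x_t$ is conditionally independent of $j_t$ given $j_{t-1}$. Therefore

$$
\mathbb E\big[(m_{it}^{j_t}-m_{i,t-1}^{j_{t-1}})x_{it}\big]\le\frac{B_i}{n}\sum_j\big[(\Pi_tm_{it})^j-m^j_{i,t-1}\big]^+ .
$$

The terms involving $u_{it}$ are at most $G_{it}$. The terms involving $x_0$ and $r_t$ are linear, with conditional means $x_0^{j_0}$ and $r_t^{j_t}$. The expected surplus is thus at most

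$$
\frac1n\Big(D(\lambda,m)+\sum_t\gamma_t\Big)=V_n+\frac1n\sum_t\gamma_t .
$$

Now let $N=1$, and put $a=m_{1t}$ and $b=m_{1,t-1}$. By the minimax theorem,

$$
\min_\Pi\sum_j[(\Pi a)^j-b^j]^+=\max_{\xi\in[0,1]^n}\min_\Pi\ \xi^\top(\Pi a-b).
$$

Let $\xi_\uparrow$ be the nondecreasing rearrangement of $\xi$. Some permutation matrix gives $\xi^\top\Pi a=\xi_\uparrow^\top a$. Since $b$ is nonincreasing, $\xi^\top b\ge\xi_\uparrow^\top b$. By (9), the displayed value is at most $\sigma(a-b)$.

So $\gamma_t\le0$, and $V^{\rm all}\le V_n$ for every $n$. Let $n\to\infty$ and use Theorem 2. ∎

### I. Proof of Theorem 4

**The instance.** Take positive integers $a_1,\dots,a_L$ and an integer $0\le y\le\sum_la_l$. Let $A=\max_la_l$.

The EV starts empty, has capacity $y$, and has $\beta=3$. The battery starts empty, has capacity and power limits $A$, and has $\beta=1$. Round $l=1,\dots,L$ consists of two intervals.

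- In the first, $\pi^-=\pi^+=1$, $r=0$, and the EV's limit is $0$.
- In the second, $(\pi^-,\pi^+)=(0,2)$ and the EV's limit is $a_l$. Generation is $r=2A(2\xi_l-1)$, where $\xi_l$ is uniform on $\{0,1\}$.

The total device draw lies in $[-A,2A]$. The second interval is therefore billed at the price $2(1-\xi_l)$, whatever the action.

**Surplus of a policy.** Put $Y(\xi)=[y-\sum_la_l\xi_l]^+$. An EV that ends at level $x\le y$ contributes at most

$$
3x-2\Big[x-\sum_la_l\xi_l\Big]^+\le3y-2Y(\xi).
$$

Procrastination attains this bound on every path. It takes all the free energy it can, and buys only the excess of its demand over the remaining charging capacity. If it ever buys, then every sunny interval is used in full.

Let $b_l$ and $b_l'$ be the battery levels before and after the second interval of round $l$. The first intervals and the salvage both have price $1$. The battery therefore contributes $\sum_l(2\xi_l-1)(b_l'-b_l)$. The best choice is $b_l'=A\xi_l$, and $b_l$ may be any function of $\xi_1,\dots,\xi_{l-1}$ with values in $[0,A]$.

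Adding the bill for negative $r$, every policy satisfies

$$
J\le3y-2Y(\xi)+\sum_l\big[A\xi_l-4A(1-\xi_l)\big]-\sum_l(2\xi_l-1)b_l . \tag{20}
$$

Equality is attainable for every such choice of the $b_l$.

**The value.** Let $\mathbb E_0$ denote expectation with independent $\xi_l$, and put $C=3y-3AL/2$. The last sum in (20) has mean zero under independence. Hence $V^{\rm all}\le C-2\mathbb E_0Y$.

For the reverse inequality, choose the replicating positions

$$
b_l=\mathbb E_0[Y\mid\xi_{<l},\xi_l=0]-\mathbb E_0[Y\mid\xi_{<l},\xi_l=1]\in[0,a_l].
$$

Telescoping the conditional expectations gives, for every $\xi$,

$$
Y(\xi)=\mathbb E_0Y-\frac12\sum_l(2\xi_l-1)b_l .
$$

The right side of (20) then becomes affine in $\xi$. Its mean is $C-2\mathbb E_0Y$ under every law in $\mathcal F$. Thus

$$
V^{\rm all}=C-2\,\mathbb E_0\Big[y-\sum_la_l\xi_l\Big]^+ .
$$

The expectations for $y$ and $y-1$ differ by $2^{-L}$ times the number of $\xi\in\{0,1\}^L$ with $\sum_la_l\xi_l\le y-1$. Counting the solutions of a 0–1 knapsack inequality is #P-hard (see [17]). This proves the first statement.

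**The gap.** Take $a_l=1$ and $y=L/2$. Then

$$
V^{\rm all}=C-\mathbb E_0\Big|\sum_l\xi_l-L/2\Big|\ge C-\sqrt L/2 .
$$

The two quantile days are $\xi\equiv0$ and $\xi\equiv1$. On them, $2Y$ averages to $L/2$. For a monotone policy, the last sum in (20) has a nonnegative average over these days. Hence $V^{\rm mon}\le C-L/2$, which gives the second statement. ∎

## Appendix B. Algorithm

**Algorithm 1: Non-crossing threshold policy**

**Input:** ordered days $\omega^1\le\dots\le\omega^n$ in $\Omega$.

**Output:** the functions $W_{it}$ used in the dispatch (4).

1. Solve (8) for the plans $x^1,\dots,x^n$.
2. Set $W_{iT}(x)=\beta_ix$ for every device.
3. For $t=T-1,\dots,0$:
   - (a) Set $z^j=(x_t^j,r_t^j)$ for $j=1,\dots,n$. Let $z^0$ and $z^{n+1}$ be the least and greatest points of $\prod_i[0,B_i]\times\prod_k[\underline r_{kt},\bar r_{kt}]$.
   - (b) Join $z^0,\dots,z^{n+1}$ by raising one coordinate at a time. Evaluate $F_t$ at each corner by solving (4).
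   - (c) For each device $i$, take the knots $0,x_{it}^1,\dots,x_{it}^n,B_i$. If the device is an EV, add the knot $[\theta_{i,t+1}(p)-\bar u_{it}]^+$ for each retail rate $p$ of its site, and evaluate $F_t$ where the path reaches that knot.
   - (d) At each knot $s$, let $W_{it}(s)$ be the total increase of $F_t$ on the parts of the path where $x_i$ rises from $0$ to $s$. Interpolate linearly between knots.
4. In operation, observe $(x_t,r_t)$ and apply the dispatch (4).
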